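# An elementary proof of asymptotic normality for a class of two-sample statistics with binary and time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the null asymptotic normality of the statistics of Bofill Roig and Gómez Melis, which combine a difference of proportions with a weighted difference of Kaplan–Meier curves. As in their work, censoring is independent of survival, the probability of being at risk at the end of follow-up is positive, and the weight function may be random. The proof adds the subjects one at a time in decreasing order of their censoring times. A one-step recursion and second-moment bounds then reduce the problem to the classical central limit theorem. Neither counting process theory nor empirical process theory is needed, and the distributions may have atoms. We show by an example that the covariance formula of the original preprint needs correction, as does its variance formula when events can precede the integration window, and we prove the corrected formulas. When censoring is independent of the pair of outcomes, the covariance does not depend on the censoring distribution.

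## 1. Introduction

Clinical trials often assess a treatment through both an early binary response and a survival time. The two outcomes are measured on the same patients, so a test that combines them has to account for their dependence.

Building on the global tests of Pocock, Geller and Tsiatis (1987), Bofill Roig and Gómez Melis (2020), hereafter BG, combined a difference of proportions with a weighted Kaplan–Meier statistic of the type studied by Pepe and Fleming (1989, 1991). Their main result, Theorem 3.2, is the normal limit of this combination under the null hypothesis. We refer throughout to their arXiv preprint. Its proofs are in a supplement available on request, which we have not seen.

The difficulty in such a theorem is to approximate the Kaplan–Meier estimator by a sum of independent terms, and several routes are known. Breslow and Crowley (1974) used weak convergence of empirical processes, which Gill and Johansen (1990) combined with the differentiability of the product integral. Gill (1980) used stochastic integrals of counting process martingales; this is the usual textbook route (Fleming and Harrington, 1991). Reid (1981) computed the influence function. Lo and Singh (1986), Stute (1995) and Akritas (2000) established i.i.d. representations, and Cui and Papanicolaou (2026) gave finite-sample remainder bounds.

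Other authors have studied the structure of the estimator itself. Fixed censoring times go back to Kaplan and Meier (1958) and Meier (1975). Efron (1967) constructed the estimator by redistributing mass to the right. The algebra closest to ours is in the preprint *The Kaplan–Meier estimator as a sum over units* (2025), which proves a decomposition by adding subjects in decreasing order of their observed times.

In this paper, we order the subjects by their *potential censoring times*. This order is not observable, but it leaves the survival times independent and identically distributed. Each new subject then changes the estimator by the increment of an ordinary sample mean, multiplied by a number in $[0,1]$ that depends only on the earlier subjects. One pair of elementary inequalities, used twice, gives first the rate of convergence and then the linear approximation. The argument needs no uniform consistency, tightness, functional delta method or martingale central limit theorem. It also needs no lower bound on the number of subjects at risk. Beyond basic integration theory, we use only the classical central limit theorem and Slutsky's lemma.

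Section 2 recalls the statistics and Section 3 states the results. Section 4 compares our formulas with those of BG in an example, and Section 5 is a discussion. Complete proofs follow in the Supplementary Material.

## 2. The class of binary and survival test statistics

Two groups, $i=0,1$, have sizes $n^{(i)}$, with $n=n^{(0)}+n^{(1)}$. In group $i$, let $p^{(i)}$ be the probability of a response by time $\tau_b$ and let $S^{(i)}$ be the survival function. For fixed $0\le\tau_0<\tau<\infty$, the null hypothesis is
$$\mathrm H_0:\quad p^{(0)}=p^{(1)}\quad\text{and}\quad S^{(0)}=S^{(1)}\text{ on }[\tau_0,\tau].$$

Let $\hat p^{(i)}$ be the sample proportion and $\hat S^{(i)}$ the Kaplan–Meier estimator. Thus $\hat S^{(i)}(t)$ is the product, over observed event times $u\le t$, of one minus the fraction of those at risk at $u$ who fail at $u$. For a possibly random weight function $\hat Q$, put
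$$U_{b,n}=\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\,\big(\hat p^{(1)}-\hat p^{(0)}\big),\qquad
U_{s,n}=\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\int_{\tau_0}^{\tau}\hat Q\,\big(\hat S^{(1)}-\hat S^{(0)}\big)\,dt .$$
The $\mathcal L$-class of BG consists of the statistics
$$\mathbf U_n^\omega(\hat Q)=\omega_b\frac{U_{b,n}}{\hat\sigma_b}+\omega_s\frac{U_{s,n}}{\hat\sigma_s},\qquad \omega_b,\omega_s\in(0,1),\quad\omega_b+\omega_s=1 .$$
As part of this definition, $\hat\sigma_b$ and $\hat\sigma_s$ converge in probability to the asymptotic standard deviations $\sigma_b$ and $\sigma_s$ of the two components. These are taken to be positive.

## 3. Large sample results

### 3.1. Notation and assumptions

The groups are independent. Group $i$ consists of i.i.d. triples $(X_{ij},T_{ij},C_{ij})$, formed by a binary response and nonnegative survival and censoring times. We observe $X_{ij}$, $T_{ij}\wedge C_{ij}$ and $I\{T_{ij}\le C_{ij}\}$. Write $G^{(i)}(t)=P(C_{ij}>t)$ and $S_X^{(i)}(t)=P(T_{ij}>t\mid X_{ij}=1)$. We assume:

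1. $T_{ij}$ is independent of $C_{ij}$, $S^{(i)}(\tau)>0$ and $G^{(i)}(\tau)>0$.
2. $n^{(i)}/n\to\pi^{(i)}\in(0,1)$.
3. On $[\tau_0,\tau]$, $\hat Q$ is jointly measurable, $\sup|\hat Q|=O_p(1)$, and $\hat Q(t)\to Q(t)$ in probability for almost every $t$, where $Q$ is deterministic, measurable and bounded.

These conditions follow from those of BG. In particular, a weight function that converges at one point and has total variation $O_p(1)$ has supremum $O_p(1)$.

When working within one group, we drop the index $i$ and write $N$ for the group size. Stieltjes integrals over $[0,t]$ include the origin, with $S(0-)=G(0-)=\xi_j(0-)=1$. Define
$$\xi_j(u)=\frac{I\{T_j>u\}}{S(u)},\qquad
\varphi_j(t)=S(t)\int_{[0,t]}\frac{I\{C_j\ge u\}}{G(u-)}\,d\xi_j(u),\qquad
K(u)=\int_{u\vee\tau_0}^{\tau}QS\,dt .$$
The function $\varphi_j$ is the familiar Kaplan–Meier influence function. By Fubini's theorem, its weighted integral is
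$$\psi_j=\int_{\tau_0}^{\tau}Q\varphi_j\,dt=\int_{[0,\tau]}K(u)\frac{I\{C_j\ge u\}}{G(u-)}\,d\xi_j(u).\tag{1}$$
The total variation of $\xi_j$ on $[0,\tau]$ is at most $2/S(\tau)$. Hence these are ordinary pathwise integrals, and $\psi_j$ is bounded.

### 3.2. Asymptotic distribution

The main step is a finite-sample result for fixed censoring times. We write $\|Z\|=(EZ^2)^{1/2}$.

**Lemma 3.1.** *Let $T_1,\dots,T_N$ be i.i.d. with $S(\tau)>0$, censored at constants $c_1,\dots,c_N$. Let $r(u)=\#\{j:c_j\ge u\}$, suppose that $m=r(\tau)\ge1$, and put*
$$L(t)=S(t)\Big\{1+\sum_{j=1}^N\int_{[0,t]}\frac{I\{c_j\ge u\}}{r(u)}\,d\xi_j(u)\Big\}.$$
*Then, for every $t\in[0,\tau]$,*
$$\|\hat S(t)-S(t)\|\le\frac{2}{\sqrt m},\qquad E|\hat S(t)-L(t)|\le\frac{4}{m\,S(\tau)}.$$

Conditioning on the censoring times yields the approximation that we need.

**Lemma 3.2.** *Under assumptions 1–3, in each group,*
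$$\int_{\tau_0}^{\tau}\hat Q\,(\hat S-S)\,dt=\frac1N\sum_{j=1}^N\psi_j+o_p(N^{-1/2}).$$

We can now state the main theorem of BG, with corrected constants.

**Theorem 3.3.** *Under assumptions 1–3 and $\mathrm H_0$, the pair $(U_{b,n},U_{s,n})$ converges in distribution to a centered normal vector with variances and covariance*
$$\sigma_b^2=\sum_{i=0,1}(1-\pi^{(i)})\,p^{(i)}(1-p^{(i)}),\tag{2}$$
$$\sigma_s^2=-\sum_{i=0,1}(1-\pi^{(i)})\int_{[0,\tau]}\frac{K^{(i)}(u)^2\,dS^{(i)}(u)}{S^{(i)}(u)\,S^{(i)}(u-)\,G^{(i)}(u-)},\tag{3}$$
$$\sigma_{bs}=\sum_{i=0,1}(1-\pi^{(i)})\,E(X_{i1}\psi_{i1}).\tag{4}$$
*Consequently,*
$$\mathbf U_n^\omega(\hat Q)\xrightarrow{d}\mathcal N(0,v),\qquad v=\omega_b^2+\omega_s^2+2\omega_b\omega_s\frac{\sigma_{bs}}{\sigma_b\sigma_s}.$$
*If $C_{ij}$ is independent of the pair $(X_{ij},T_{ij})$, then*
$$\sigma_{bs}=\sum_{i=0,1}(1-\pi^{(i)})\,p^{(i)}\int_{\tau_0}^{\tau}Q\,\big(S_X^{(i)}-S^{(i)}\big)\,dt.\tag{5}$$

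BG assume that censoring is non-informative for $T$ and independent of $X$. The normal limit and (2)–(4) hold whether this is read as pairwise or as joint independence.

Formula (2) is their equation (7). Formula (3) reduces to their (8) when each $S^{(i)}$ is continuous and $S^{(i)}(\tau_0)=1$. Its form in the presence of atoms is known (see, for instance, Baer and Strawderman, 2024). Formula (5) replaces their (9), which fails in the example of Section 4. The absence of $G$ from (5) reflects a known principle: averaging an observed-data influence function over the censoring gives the complete-data one (Robins and Rotnitzky, 1992).

Since Lemma 3.1 holds at each sample size, it also covers local alternatives.

**Theorem 3.4.** *Suppose that censoring is independent of the pair of outcomes and that assumptions 2 and 3 hold. Let the law of $(X,T)$ in group 1 depend on $n$, while the censoring laws and group 0 stay fixed. Suppose that, for each $t\in[0,\tau]$, $S_n^{(1)}(t)$ and $P_n(X_{11}=1,T_{11}>t)$ converge to their values in a model satisfying assumption 1 and $\mathrm H_0$. If*
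$$\sqrt n\,(p_n^{(1)}-p^{(0)})\to g,\qquad \sqrt n\,(S_n^{(1)}-S^{(0)})\to\mathcal G\quad\text{pointwise and boundedly on }[\tau_0,\tau],$$
*then, with $\sigma_b$, $\sigma_s$ and $v$ computed in the limiting model,*
$$\mathbf U_n^\omega(\hat Q)\xrightarrow{d}\mathcal N\Big(\sqrt{\pi^{(0)}\pi^{(1)}}\Big\{\frac{\omega_b\,g}{\sigma_b}+\frac{\omega_s}{\sigma_s}\int_{\tau_0}^{\tau}Q\mathcal G\,dt\Big\},\ v\Big).$$

The corresponding statement in BG leaves the convergence of the joint law implicit, and its mean omits the factors $\sqrt{\pi^{(0)}\pi^{(1)}}/\sigma_b$ and $\sqrt{\pi^{(0)}\pi^{(1)}}/\sigma_s$.

### 3.3. Covariance estimation

Formula (5) can be estimated without smoothing. Let $\hat S_X^{(i)}$ be the Kaplan–Meier estimator among the responders of group $i$.

**Corollary 3.5.** *Suppose that assumptions 1–3 hold, that censoring is independent of the pair of outcomes, and that $p^{(i)}>0$ and $S_X^{(i)}(\tau)>0$ for $i=0,1$. Then*
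$$\hat\sigma_{bs}=\sum_{i=0,1}\Big(1-\frac{n^{(i)}}n\Big)\hat p^{(i)}\int_{\tau_0}^{\tau}\hat Q\,\big(\hat S_X^{(i)}-\hat S^{(i)}\big)\,dt$$
*converges in probability to the right-hand side of (5).*

## 4. Example

We check that the changes to the formulas of BG are necessary. For identically distributed groups and $\tau_0\le\tau_b$, their equations (8) and (9) read
$$\tilde\sigma_s^2=-\int_{\tau_0}^{\tau}\frac{K_\tau^2}{S^2G}\,dS,\qquad
\tilde\sigma_{bs}=\int_{\tau_0}^{\tau_b}\frac{K_{\tau_b}}{S}(p_N-p)\,dS+\int_{\tau_b}^{\tau}\frac{K_\tau}{S}\,p\,(dS_X-dS).$$
Here $K_a(t)=\int_t^aQS\,du$, and $p_N(t)$ is the probability of response given an observed event at $t$.

In both groups, let $T$ be standard exponential, $X=I\{T>1\}$ and $C=3$. Take $\hat Q=Q=1$, $\tau_b=1$ and $\tau=2$. Then $p=e^{-1}$, $p_N=0$ on $[0,1]$, and $S_X=S/p$ on $[1,2]$. Nobody is censored during follow-up, so both statistics are differences of sample means and their moments can be computed directly.

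For $\tau_0=0$, the covariance of $U_{b,n}$ and $U_{s,n}$ at every sample size is
$$\operatorname{Cov}(X,T\wedge2)=p(2-p)-p(1-p^2)\approx0.282,$$
in agreement with (5). In contrast,
$$\tilde\sigma_{bs}=p\int_0^1(e^{-t}-p)\,dt-(1-p)\int_1^2(e^{-t}-p^2)\,dt=p^2(1-2p)\approx0.036 .$$

For $\tau_0=1$, the variance of $U_{s,n}$ is
$$\operatorname{Var}\big\{((T\wedge2)-1)^+\big\}=2p(1-2p)-p^2(1-p)^2\approx0.140,$$
whereas $\tilde\sigma_s^2=p-2p^2-p^3\approx0.047$. The difference, $p(1-p)^3$, is the contribution of $[0,\tau_0]$ to (3).

## 5. Discussion

We have obtained the limiting distribution of the $\mathcal L$-class from a recursion for the Kaplan–Meier estimator. The coefficients of the recursion lie in $[0,1]$ for every sample, so ties and empty risk sets require no separate treatment. The position of $\tau_b$ relative to $\tau_0$ plays no role either.

Like the theorem of BG, our result concerns a fixed window with $S(\tau)G(\tau)>0$. It does not cover integrals over the whole support, as treated by Stute (1995) and Akritas (2000). Our corrections concern the population formulas in the preprint. We have not examined the variance estimators or the software of BG.

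## Supplementary Material: proofs

### A. Proof of Lemma 3.1

Relabel the subjects so that $c_1\ge\dots\ge c_N$. For $m\le k\le N$, let $\hat S_k$ and $L_k$ be $\hat S$ and $L$ computed from the first $k$ subjects, and let $\bar S_k(u)=k^{-1}\sum_{j\le k}I\{T_j>u\}$. None of these subjects is censored before $c_k$, so
$$\hat S_k=L_k=\bar S_k\quad\text{on }[0,c_k\wedge\tau].\tag{6}$$
In particular, $\hat S_m=L_m=\bar S_m$ on $[0,\tau]$.

*The recursion.* Fix $t\le\tau$, and for $k>m$ put $t_k=t\wedge c_k$. Subject $k$ contributes nothing on $(t_k,t]$. Over this interval, therefore, $L_k/S$ and $L_{k-1}/S$ have the same increment, and $\hat S_k$ and $\hat S_{k-1}$ have the same Kaplan–Meier factors. Call the product of these factors $\theta_k$. It lies in $[0,1]$ and is a function of $T_1,\dots,T_{k-1}$. Applying (6) at $t_k$ to both samples gives
$$\hat S_k(t)-\hat S_{k-1}(t)=\theta_kd_k,\qquad L_k(t)-L_{k-1}(t)=q_kd_k,\tag{7}$$
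where $q_k=S(t)/S(t_k)$ and $d_k=\bar S_k(t_k)-\bar S_{k-1}(t_k)$.

*Two inequalities.* We have $d_k=(\alpha_k-\beta_k)/k$, where
$$\alpha_k=I\{T_k>t_k\}-S(t_k),\qquad\beta_k=\bar S_{k-1}(t_k)-S(t_k).$$
The binomial variance gives $\|\alpha_k\|\le1/2$ and $\|\beta_k\|\le1/(2\sqrt{k-1})$. Let each $a_k$ be a bounded function of $T_1,\dots,T_{k-1}$. Since $\alpha_k$ is centered and independent of these variables, the products $a_k\alpha_k$ are orthogonal and have norm at most $\|a_k\|/2$. Hence
$$\Big\|\sum_{k>m}\frac{a_k\alpha_k}{k}\Big\|\le\frac{\max_k\|a_k\|}{2\sqrt m},\qquad\sum_{k>m}\frac{\|\beta_k\|}{k}\le\frac1{\sqrt m}.\tag{8}$$
Here we used $\sum_{k>m}k^{-2}\le1/m$ and $1/(2k\sqrt{k-1})\le(k-1)^{-1/2}-k^{-1/2}$.

*The rate.* Sum the first recursion in (7) over $m<k\le l$. Since $0\le\theta_k\le1$, (8) gives, for $m\le l\le N$,
$$\|\hat S_l(t)-S(t)\|\le\|\bar S_m(t)-S(t)\|+\frac1{2\sqrt m}+\frac1{\sqrt m}\le\frac2{\sqrt m}.\tag{9}$$

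*The remainder.* From $\hat S_{k-1}(t)=\theta_k\bar S_{k-1}(t_k)$ we obtain
$$S(t_k)(\theta_k-q_k)=\hat S_{k-1}(t)-S(t)-\theta_k\beta_k .$$
By (9), it follows that $\|\theta_k-q_k\|\le5/(2\sqrt m\,S(\tau))$. Now subtract the two recursions in (7) and sum. Using (8) with $a_k=\theta_k-q_k$, and the Cauchy–Schwarz inequality for the terms $a_k\beta_k$, we get
$$E|\hat S(t)-L(t)|=E\Big|\sum_{k>m}(\theta_k-q_k)d_k\Big|\le\frac5{2\sqrt m\,S(\tau)}\Big(\frac1{2\sqrt m}+\frac1{\sqrt m}\Big)\le\frac4{m\,S(\tau)}.\qquad\blacksquare$$

### B. Proof of Lemma 3.2

We first note that, for bounded measurable deterministic $h$,
$$E\int_{[0,\tau]}h\,d\xi_j=0,\qquad E\Big(\int_{[0,\tau]}h\,d\xi_j\Big)^2=\int_{[0,\tau]}h^2\,d(1/S).\tag{10}$$
The first identity holds because $E\xi_j(u)=1$ for all $u$. For the second, direct calculation gives
$$E\{(\xi_j(u)-1)(\xi_j(w)-1)\}=1/S(u\wedge w)-1.$$
So the finite signed measure $E(d\xi_j\otimes d\xi_j)$ agrees, on all rectangles $[0,u]\times[0,w]$, with the measure $d(1/S)$ placed on the diagonal. The two measures are therefore equal.

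Condition on $\mathbf C=(C_1,\dots,C_N)$, which leaves the law of the $T_j$ unchanged. Since $m/N\to G(\tau-)>0$ in probability, we may work on $\{m\ge1\}$, and $1/m=O_p(1/N)$. Put $\bar\varphi=N^{-1}\sum_j\varphi_j$. This is $L-S$ with $r(u)$ replaced by its mean $NG(u-)$. By (10) and the independence of the subjects,
$$E\big[\{L(t)-S(t)-\bar\varphi(t)\}^2\mid\mathbf C\big]\le\frac Vm,\qquad V=\int_{[0,\tau]}\Big(1-\frac{r(u)}{NG(u-)}\Big)^2d(1/S)(u).$$
As $r(u)$ is binomial, $EV\le1/\{NG(\tau)S(\tau)\}$, and so $\sqrt{V/m}=O_p(1/N)$. Combine this with Lemma 3.1, integrate over $t$, and apply Markov's inequality conditionally on $\mathbf C$. The result is
$$\int_0^\tau(\hat S-S)^2\,dt=O_p(1/N),\qquad\int_0^\tau|\hat S-S-\bar\varphi|\,dt=O_p(1/N).\tag{11}$$

For each $M$, bounded convergence gives $E\int_{\tau_0}^\tau\{(\hat Q-Q)^2\wedge M\}\,dt\to0$. Because $\sup|\hat Q-Q|=O_p(1)$, this implies
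$$\int_{\tau_0}^\tau(\hat Q-Q)^2\,dt=o_p(1).\tag{12}$$
Finally,
$$\int_{\tau_0}^\tau\hat Q(\hat S-S)\,dt-\frac1N\sum_j\psi_j=\int_{\tau_0}^\tau Q(\hat S-S-\bar\varphi)\,dt+\int_{\tau_0}^\tau(\hat Q-Q)(\hat S-S)\,dt .$$
The first term is $O_p(1/N)$ by (11). The second is $o_p(N^{-1/2})$ by (11), (12) and the Cauchy–Schwarz inequality. $\blacksquare$

### C. Proof of Theorem 3.3

Applying (10) to (1), conditionally on $C_j$, gives
$$E\psi_j=0,\qquad E\psi_j^2=\int_{[0,\tau]}\frac{K(u)^2}{G(u-)}\,d(1/S)(u).\tag{13}$$
Under $\mathrm H_0$ the population terms of the two groups cancel, so Lemma 3.2 yields
$$\begin{pmatrix}U_{b,n}\\U_{s,n}\end{pmatrix}=\sum_{i=0,1}(-1)^{1-i}\sqrt{1-\frac{n^{(i)}}n}\;\frac1{\sqrt{n^{(i)}}}\sum_{j=1}^{n^{(i)}}\begin{pmatrix}X_{ij}-p^{(i)}\\\psi_{ij}\end{pmatrix}+o_p(1).\tag{14}$$
The two inner sums are independent, and each has bounded, centered, i.i.d. terms. The central limit theorem gives the bivariate normal limit. Its parameters are (2)–(4), by (13) and the identity $d(1/S)(u)=-dS(u)/\{S(u)S(u-)\}$. Slutsky's lemma then gives the limit of $\mathbf U_n^\omega(\hat Q)$.

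If $C_j$ is independent of $(X_j,T_j)$, the factor $I\{C_j\ge u\}/G(u-)$ has conditional mean one given that pair. Therefore
$$E\{\varphi_j(t)\mid X_j,T_j\}=S(t)\{\xi_j(t)-1\}=I\{T_j>t\}-S(t).$$
Multiplying by $X_jQ(t)$, taking expectations and integrating over $[\tau_0,\tau]$ proves (5). $\blacksquare$

### D. Proof of Theorem 3.4

The bounds in A and B depend on the survival law only through a lower bound on $S(\tau)$. Thus Lemma 3.2 holds along the sequence, with $\psi_{1j}$ computed under the $n$th law. Expansion (14), centered under that law, acquires the additional term
$$\sqrt{\frac{n^{(0)}n^{(1)}}n}\Big(p_n^{(1)}-p^{(0)},\ \int_{\tau_0}^\tau\hat Q\,(S_n^{(1)}-S^{(0)})\,dt\Big)^{\top}.$$
By (12) and bounded convergence, this tends in probability to $\sqrt{\pi^{(0)}\pi^{(1)}}\,\big(g,\int_{\tau_0}^\tau Q\mathcal G\,dt\big)^\top$.

The summands in (14) are uniformly bounded for large $n$. By the Lindeberg–Feller theorem and Slutsky's lemma, it remains to check that their covariance matrices converge. For $\operatorname{Var}X$ this is immediate. For $E(X\psi)=\int_{\tau_0}^\tau Q(t)\{P(X=1,T>t)-pS(t)\}\,dt$ it follows from bounded convergence. Lastly, (13), Fubini's theorem and integration by parts give
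$$E\psi^2=\int_{\tau_0}^\tau\!\int_{\tau_0}^\tau Q(s)Q(t)S(s)S(t)\,\Gamma(s\wedge t)\,ds\,dt,\qquad\Gamma(t)=\frac1{S(t)G(t)}-1-\int_{[0,t]}\frac{d(1/G)}{S}.$$
Since $G$ is fixed, bounded convergence applies here too. $\blacksquare$

### E. Proof of Corollary 3.5

Given the responses, the responders form an i.i.d. sample with survival function $S_X$ and independent censoring with survival function $G$. Their number tends to infinity in probability. The first bound in (11) therefore shows that $\hat S_X\to S_X$, as well as $\hat S\to S$, in $L^2[0,\tau]$ in probability. The claim follows from (12), the Cauchy–Schwarz inequality and the consistency of $\hat p$. $\blacksquare$
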